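# An Orthogonal Expansion Approach to Structured Stochastic Uncertainty in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly causal, discrete-time, linear time invariant system with finite $H^2$ norm is placed in feedback with finitely many zero-mean random gains. The gains are independent over time and have a constant, otherwise arbitrary, covariance matrix. Bamieh and Filo showed that this loop is mean-square stable exactly when its loop gain operator has spectral radius less than one. This paper gives a short, self-contained proof of their theorem. The loop signal is written as a finite sum of uncorrelated terms, one for each path through the loop, a device borrowed from time series analysis. Adding the variances gives a single non-negative series, from which both necessity and sufficiency are read off. The proof uses no matrix ordering, Perron–Frobenius theory or perturbation argument, and spectral radius one is not a separate case. The disturbance covariances must be bounded but need not be monotone.

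## I. Introduction

Randomly fluctuating parameters can destabilize a Linear Time Invariant (LTI) system whose average dynamics are stable. The usual model isolates the fluctuations as random gains in feedback with the nominal system. The question of Mean-Square Stability (MSS) is then whether the variances in this loop stay bounded.

It helps to fix the problem before reviewing its history. A strictly causal LTI system $\mathcal M$ has a square-summable $n\times n$ impulse response $\{M_t\}$ and starts from rest. It is connected to gains $\Gamma_t=\mathrm{Diag}(\gamma_1(t),\dots,\gamma_n(t))$ and additive disturbances $w,d$ by

$$
u_t=w_t+r_t,\qquad y_t=\sum_{s=0}^{t-1}M_{t-s}u_s,\qquad v_t=y_t+d_t,\qquad r_t=\Gamma_tv_t. \tag{1}
$$

The gains have zero mean, are independent over time, and have constant correlations $\mathbf\Gamma_{ij}=\mathbb E[\gamma_i(t)\gamma_j(t)]$. The disturbances are white and independent of the gains and of each other. The main theorem of Bamieh and Filo [1, Thm. 3.2] states that (1) is MSS if and only if the *loop gain operator*

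$$
\mathbb L(X):=\mathbf\Gamma\circ\Big(\sum_{\tau=1}^\infty M_\tau XM_\tau^*\Big) \tag{2}
$$

has spectral radius $\rho(\mathbb L)<1$. Here $\circ$ is the entrywise product.

For uncorrelated gains the condition had been obtained by state space methods, for example in [2], [3]. The input-output treatment of correlated gains is due to [4], [1], and was carried over to continuous time in [5]. The proof in [1] first derives independence and whiteness properties of the loop signals, in order to pass to a deterministic feedback system of covariance matrices. It then shows that this system is monotone, so that covariances increase with time. For necessity it drives the loop with a Perron–Frobenius eigen-matrix of $\mathbb L$ and truncates the impulse response. Two further lemmas turn the truncation error into a matrix inequality, and the cases $\rho(\mathbb L)>1$ and $\rho(\mathbb L)=1$ are finished separately.

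Later treatments also work through equations for second moments. Chen et al. [6] give a short frequency-domain derivation of the same condition. They take the loop signals to be stationary, use Perron–Frobenius and Collatz–Wielandt results, and argue necessity by varying the gain covariance over a set. The growth of variances from rest for a fixed $\mathbf\Gamma$ is not treated there. Related continuous-time criteria are obtained by Briat [7] from positive semigroups of covariance operators, and by Appleby and Tai [8] from a matrix Volterra equation and the Paley–Wiener theorem.

This paper instead solves (1) explicitly and takes second moments afterwards. The solution is a sum over paths, and distinct paths are uncorrelated. When $d=0$ and $w$ has identity covariance, this gives

$$
\lim_{t\to\infty}\mathbb E[u_t^*u_t]\;=\;\sum_{k=0}^\infty\operatorname{tr}\mathbb L^k(I)\;\ge\;\sum_{k=0}^\infty\rho(\mathbb L)^k .
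$$

The middle series also bounds the response to every other admissible disturbance. It converges if $\rho(\mathbb L)<1$, and the inequality shows that it diverges otherwise.

The expansion itself is not new. It is the orthogonal Volterra series that Giraitis, Robinson and Surgailis [9] use for the scalar LARCH model, where it leads to the condition that the squared coefficients sum to less than one (see also [10]). A version with matrix coefficients appears in [11] under a sufficient norm condition. The inequality $\operatorname{tr}\mathbb L^k(I)\ge\rho(\mathbb L)^k$ is an elementary form of the familiar fact that a positive map is controlled by its value at the identity [12, Ch. 2]. The contribution here is to show that these two ideas, both proved below, suffice for the whole theorem of [1].

Section II states the assumptions and derives the expansion. Section III proves the stability theorem, after a brief look at the scalar case. Section IV records two by-products that the proof does not need, and Section V concludes.

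## II. Preliminaries and Basic Results

### Notation

Time runs over $\mathbb Z^+=\{0,1,\dots\}$, and signals take values in $\mathbb R^n$. For a vector or matrix $A$, the conjugate transpose is $A^*$ and the Frobenius norm is $|A|:=(\operatorname{tr}AA^*)^{1/2}$. It satisfies $|AB|\le|A|\,|B|$. As in [1], bold letters denote second moments:

$$
\mathbf u_t:=\mathbb E|u_t|^2,\qquad \mathbf U_t:=\mathbb E[u_tu_t^*],\qquad \|\mathbf u\|_\infty:=\sup_t\mathbf u_t .
$$

A process $u$ is *white* if $\mathbb E[u_tu_s^*]=0$ for $t\ne s$.

The number $\rho(\mathbb L)$ is the largest modulus of an eigenvalue of $\mathbb L$, with complex eigenvalues and eigen-matrices allowed. The stability proof quotes one textbook fact: if a linear operator $A$ on a finite-dimensional space has $\rho(A)<1$, then the Neumann series $\sum_kA^k$ converges, with sum $(I-A)^{-1}$ [13, Sec. 5.6].

### A. Mean-Square Stability of the Feedback System

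*Assumptions on $\mathcal M$ and $\Gamma$*

1. $\mathcal M$ is strictly causal, and $\|\mathcal M\|_2^2:=\sum_{\tau\ge1}|M_\tau|^2<\infty$.
2. The diagonal matrices $\Gamma_0,\Gamma_1,\dots$ are independent and have zero mean. Their correlation matrix $\mathbf\Gamma$ is finite and does not depend on $t$.

These assumptions hold throughout. A pair $(w,d)$ of zero-mean processes with bounded variances is called an *admissible input* if it is independent of the gain sequence, $w$ is white, and $\mathbb E[w_td_s^*]=0$ for all $t,s$. A *test input* is an admissible input with $d=0$ and $\mathbf W_t=I$ for all $t$.

**Definition 1.** The system (1) is MSS if there is a constant $c$ such that, for every admissible input,

$$
\max\{\|\mathbf u\|_\infty,\|\mathbf y\|_\infty,\|\mathbf v\|_\infty,\|\mathbf r\|_\infty\}\le c\,\big(\|\mathbf w\|_\infty+\|\mathbf d\|_\infty\big).
$$

**Remark 1.** In [1] the disturbances and gains are mutually independent, and the disturbance covariances are bounded and non-decreasing. Such inputs are admissible, and they include a test input (take $w$ i.i.d. standard Gaussian). Theorem 3.2 below proves sufficiency for all admissible inputs and necessity from any one test input. It therefore contains both directions of the theorem in [1].

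The definition in [1] is printed with the minimum of the two input norms on the right. This is read here as a misprint, since with $d=0$ it would force $u_0=w_0$ to vanish. The bounds proved in [1] are additive in the two inputs.

### B. Expansion over Paths

Eliminating $y$, $v$ and $r$ from (1) gives

$$
u_t=f_t+\sum_{s=0}^{t-1}\Gamma_tM_{t-s}\,u_s,\qquad f_t:=w_t+\Gamma_td_t. \tag{3}
$$

A *path* is a finite, non-empty set of times $S=\{t_0<t_1<\dots<t_k\}$. It has $k$ *steps*, of lengths $\tau_j:=t_j-t_{j-1}$. It describes a disturbance that enters at time $t_0$ and completes a trip around the loop at each of the times $t_1,\dots,t_k$. Its *gain* and its *contribution* are

$$
G_S:=(\Gamma_{t_k}M_{\tau_k})\cdots(\Gamma_{t_1}M_{\tau_1}),\qquad x_S:=G_Sf_{t_0},
$$

with $G_S=I$ when $k=0$. The random factors $\Gamma_{t_k},\dots,\Gamma_{t_1},f_{t_0}$ are independent and square integrable, so $G_S$ and $x_S$ are square integrable.

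A path ending at $t$ is either $\{t\}$, or a path ending at some $s<t$ followed by one more step. Induction on $t$ in (3) therefore gives the finite sum

$$
u_t=\sum_{\max S=t}x_S. \tag{4}
$$

**Lemma 2.1.** *For an admissible input, $\mathbb E[x_Sx_{S'}^*]=0$ whenever $S\ne S'$.*

*Proof.* After exchanging $S$ and $S'$ if necessary, pick $s\in S\setminus S'$. Then $x_{S'}$ does not involve $\Gamma_s$. A product in which $\Gamma_s$ occurs exactly once has zero mean, because $\Gamma_s$ has zero mean and is independent of the remaining factors taken together. If $s>\min S$, then $x_Sx_{S'}^*$ is such a product.

If $s=\min S$, write $x_S=G_S\Gamma_sd_s+G_Sw_s$. The first part again gives such a product. For the second part, hold the gains fixed and average over the input. Then $x_{S'}$ is a fixed linear function of $w_{s'}$ and $d_{s'}$, where $s'=\min S'\ne s$, and both are uncorrelated with $w_s$. ∎

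By (4) and the lemma, $u$ is white and $\mathbf u_t=\sum_{\max S=t}\mathbb E|x_S|^2$. Since $G_S$ and $f_{t_0}$ are independent, $\mathbb E|x_S|^2\le\mathbb E|G_S|^2\,\|\mathbf f\|_\infty$. For a test input $f_{t_0}$ has covariance $I$, so $\mathbb E|x_S|^2=\mathbb E|G_S|^2$. With the notation

$$
g_t:=\sum_{\max S=t}\mathbb E|G_S|^2,
$$

it follows that

$$
\mathbf u_t\le g_t\,\|\mathbf f\|_\infty\ \text{ for every admissible input},\qquad \mathbf u_t=g_t\ \text{ for a test input}. \tag{5}
$$

## III. Mean-Square Stability Conditions

In view of (5), what remains is to decide when the sequence $g_t$ is bounded. A path ending at $t$ is determined by its list of step lengths. This can be any finite, possibly empty, list of positive integers with $\tau_1+\dots+\tau_k\le t$, and the constraint disappears as $t\to\infty$.

### A. The SISO Case

This case serves only as an illustration. For $n=1$, independence gives $\mathbb E|G_S|^2=\prod_j\mathbf\Gamma M_{\tau_j}^2$. Hence $g_t$ increases to

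$$
\sum_{k=0}^\infty\ \sum_{\tau_1,\dots,\tau_k\ge1}\ \prod_{j=1}^k\mathbf\Gamma M_{\tau_j}^2=\sum_{k=0}^\infty\big(\mathbf\Gamma\,\|\mathcal M\|_2^2\big)^k,
$$

which is finite exactly when $\mathbf\Gamma\|\mathcal M\|_2^2<1$. This is essentially the computation of [9].

### B. The Structured Case

*Powers of the loop gain operator.* For a constant complex matrix $X$, the $ij$ entry of $\mathbb E[\Gamma_tX\Gamma_t^*]$ is $\mathbf\Gamma_{ij}X_{ij}$. A step of length $\tau$ thus acts on second moments through the operator

$$
\mathbb K_\tau(X):=\mathbb E\big[(\Gamma_tM_\tau)X(\Gamma_tM_\tau)^*\big]=\mathbf\Gamma\circ(M_\tau XM_\tau^*).
$$

Averaging over the independent gains of a path, from the innermost outwards, gives

$$
\mathbb E[G_SXG_S^*]=\mathbb K_{\tau_k}\cdots\mathbb K_{\tau_1}(X). \tag{6}
$$

By (2), $\mathbb L=\sum_{\tau\ge1}\mathbb K_\tau$. This series converges absolutely, since $|\mathbb K_\tau(X)|\le\operatorname{tr}(\mathbf\Gamma)\,|M_\tau|^2|X|$. Its powers may therefore be multiplied out:

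$$
\mathbb L^k=\sum_{\tau_1,\dots,\tau_k\ge1}\mathbb K_{\tau_k}\cdots\mathbb K_{\tau_1}. \tag{7}
$$

**Lemma 3.1.** *The sequence $g_t$ increases to $g:=\sum_{k\ge0}\operatorname{tr}\mathbb L^k(I)$, which may be infinite. Moreover, $\operatorname{tr}\mathbb L^k(I)\ge\rho(\mathbb L)^k$ for every $k$.*

*Proof.* The trace of (6) at $X=I$ shows that $\mathbb E|G_S|^2$ depends only on the step lengths of $S$. Call this non-negative number $p(\tau_1,\dots,\tau_k)$. By the definition of $g_t$ and by (7),

$$
g_t=\sum_{k\ge0}\ \sum_{\tau_1+\dots+\tau_k\le t}p(\tau_1,\dots,\tau_k),\qquad \operatorname{tr}\mathbb L^k(I)=\sum_{\tau_1,\dots,\tau_k\ge1}p(\tau_1,\dots,\tau_k). \tag{8}
$$

Letting $t\to\infty$ proves the first claim. Next, (6) and $|G_SXG_S^*|\le|G_S|^2|X|$ give

$$
|\mathbb K_{\tau_k}\cdots\mathbb K_{\tau_1}(X)|\le p(\tau_1,\dots,\tau_k)\,|X|. \tag{9}
$$

Summing over the step lengths yields $|\mathbb L^k(X)|\le\operatorname{tr}\big(\mathbb L^k(I)\big)\,|X|$. If $\mathbb L(X)=\lambda X$ with $X\ne0$, this reads $|\lambda|^k\le\operatorname{tr}\mathbb L^k(I)$. ∎

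**Theorem 3.2.** *Let $\mathcal M$ be strictly causal with finite $H^2$ norm. Let the gains have zero mean, be independent over time, and have a constant correlation matrix $\mathbf\Gamma$. Then the system (1) is MSS if and only if*

$$
\rho(\mathbb L)<1 .
$$

*If $\rho(\mathbb L)\ge1$, then $\mathbf u_t\to\infty$ for every test input.*

*Proof.* "*if*") The Neumann series of $\mathbb L$ converges, so $g<\infty$. The cross term in $\mathbb E|w_t+\Gamma_td_t|^2$ contains $\Gamma_t$ once and so vanishes. Hence (5) and Lemma 3.1 give

$$
\|\mathbf u\|_\infty\le g\,\|\mathbf f\|_\infty\le g\,\big(\|\mathbf w\|_\infty+\operatorname{tr}(\mathbf\Gamma)\,\|\mathbf d\|_\infty\big).
$$

Since $u$ is white,

$$
\mathbf y_t=\sum_{s=0}^{t-1}\mathbb E|M_{t-s}u_s|^2\le\|\mathcal M\|_2^2\,\|\mathbf u\|_\infty .
$$

The bounds for $v=y+d$ and $r=u-w$ follow from $|a\pm b|^2\le2|a|^2+2|b|^2$.

"*only if*") Suppose $\rho(\mathbb L)\ge1$. For a test input, (5) and Lemma 3.1 give

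$$
\lim_{t\to\infty}\mathbf u_t=g\ge\sum_{k=0}^\infty\rho(\mathbb L)^k=\infty . \qquad∎
$$

## IV. Steady State and Growth of Covariances

The analysis in [1] also describes steady-state covariances when the loop is stable, and geometric growth when $\rho(\mathbb L)>1$. Both can be read from the same expansion.

### A. Steady-State Covariances

**Corollary 4.1.** *In the setting of Theorem 3.2, suppose $\rho(\mathbb L)<1$. For an admissible input with $\mathbf W_t\to\bar{\mathbf W}$ and $\mathbf D_t\to\bar{\mathbf D}$,*

$$
\lim_{t\to\infty}\mathbf U_t=(I-\mathbb L)^{-1}\big(\bar{\mathbf W}+\mathbf\Gamma\circ\bar{\mathbf D}\big).
$$

*Proof.* The covariance of $f_t$ is $\mathbf F_t=\mathbf W_t+\mathbf\Gamma\circ\mathbf D_t$. By (4), Lemma 2.1 and (6),

$$
\mathbf U_t=\sum_{k\ge0}\ \sum_{\tau_1+\dots+\tau_k\le t}\mathbb K_{\tau_k}\cdots\mathbb K_{\tau_1}\big(\mathbf F_{t-\tau_1-\dots-\tau_k}\big).
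$$

By (9), each term has norm at most $p(\tau_1,\dots,\tau_k)\sup_s|\mathbf F_s|$. These bounds are summable because $g<\infty$. Dominated convergence and (7) give the limit $\sum_k\mathbb L^k(\bar{\mathbf W}+\mathbf\Gamma\circ\bar{\mathbf D})$. ∎

### B. Geometric Growth

**Corollary 4.2.** *In the setting of Theorem 3.2, suppose $\rho(\mathbb L)>1$. Then there are $\alpha>1$ and an integer $T\ge1$ such that, for every test input, $\mathbf u_t\ge\alpha^{\lfloor t/T\rfloor}$ for all $t$.*

*Proof.* Eigenvalues depend continuously on a finite-dimensional operator, so $\alpha:=\rho(\mathbb K_1+\dots+\mathbb K_T)>1$ for some $T$. Apply Lemma 3.1 and (8) with the impulse response cut off after $T$. This gives

$$
\sum_{1\le\tau_1,\dots,\tau_k\le T}p(\tau_1,\dots,\tau_k)\ge\alpha^k .
$$

When $t\ge kT$, all of these terms occur in $g_t=\mathbf u_t$. ∎

## V. Conclusions and Discussion

For a strictly causal system with finite $H^2$ norm and zero-mean, temporally independent gains of constant covariance, the condition $\rho(\mathbb L)<1$ rests on two facts. Distinct paths through the loop are uncorrelated, and in the limit the $k$-step paths have total mean-square gain $\operatorname{tr}\mathbb L^k(I)\ge\rho(\mathbb L)^k$. Because any eigen-matrix serves in this inequality, the proof does not need the semidefinite worst-case covariance of [1], and it does not identify that matrix either.

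The diagonal form of the gains was used only to evaluate their second moments. The proof applies unchanged to independent, zero-mean $n\times n$ random matrices with finite, time-independent second moments. One replaces $\mathbf\Gamma\circ X$ by $\mathbb E[\Gamma_tX\Gamma_t^*]$, and $\operatorname{tr}(\mathbf\Gamma)$ by $\mathbb E|\Gamma_t|^2$. Temporal independence, by contrast, is used in both Lemma 2.1 and (6), and gains that are correlated in time are not covered.
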